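# PATTERN CLASSIFICATION WITH k-WISE INDEPENDENT LABEL ERRORS: STATISTICAL QUERIES AND THE THRESHOLD 1/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent patterns from two classes are observed with labels that are wrong with a known probability $p<1/2$. Given the patterns, any $k\ge2$ of the errors are independent. Their joint law is otherwise arbitrary and may depend on the patterns and the true classifier. For every fixed $p$, we characterize the families of classifiers that can be learned from polynomially many such samples, with no limit on computation.

When $p\ge1/4$, the answer is a converse to Kearns' theorem on statistical queries. For problem size $n$, accuracy $\epsilon$ and $k$ at most polynomial in $n$, polynomially many samples suffice if and only if $(n/\epsilon)^{O(k)}$ queries of inverse polynomial tolerance suffice. Here the query algorithm knows the pattern distribution, and its running time is not counted. The equivalence fails for every $p<1/4$. For linear classifiers with margin $\gamma$ in unrestricted dimension, with $k=2$ and $p$ fixed, the sample size has exact order $1/(\gamma^2\epsilon^2)$ for small $\gamma$ and $\epsilon$.

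## I. Introduction

Suppose that every pattern belongs to one of two classes, $\omega_1$ and $\omega_0$, and that some training patterns carry the wrong label. Kashyap [1] proposed a recursive algorithm for this situation which uses only the mean of the noise. The labels enter his equation for the decision function through a few averages, and these can be corrected once that mean is known.

The same noise model was later studied by Angluin and Laird [2]. Kearns [3] showed that the correction of averages is a general principle: any algorithm which uses only approximate expectations, or *statistical queries*, can be made tolerant of the noise. He asked whether every efficient noise tolerant algorithm can be replaced by one of this kind. Blum, Kalai and Wasserman [4] showed that it cannot, and Feldman [5] gave an exponential separation when the pattern distribution is unknown.

The power of statistical queries has since been described by correlation dimensions [6–9]. It has also been related to learners restricted by local privacy [10], by communication [11], or to polynomials of low degree [12]. These results leave unrestricted procedures free to evade a lower bound for queries.

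The noise model of [1–5] makes all the errors mutually independent. This is much more than is needed to estimate an average, for which pairwise independence suffices. We therefore ask what can be learned, by any procedure whatever, when only limited independence is assumed.

We answer this question for all error rates. From the rate $1/4$ onward, the answer is that corrected averages achieve everything that can be achieved, up to polynomial factors. The order of independence plays the role of the logarithm of the number of queries. Thus every lower bound for query learning under a fixed distribution gives an unconditional lower bound on sample size.

## II. Statement of the Problem

Let $D$ be the distribution of the patterns and $\mathcal C$ a family of class indicators $f:X\to\{\pm1\}$. We make the usual measurability assumptions and write

$$\langle u,v\rangle=E_D[uv],\qquad \|u\|^2=\langle u,u\rangle,\qquad d(f,h)=P_D(f\ne h).$$

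For an unknown $f\in\mathcal C$, we observe $x(i)$ and

$$z(i)=f(x(i))\,\eta(i),\qquad i=1,\dots,N,\tag{2.1}$$

where $\eta(i)=\pm1$. Fix $0<p<1/2$ and put $\beta=1-2p$. For an integer $k\ge2$, our assumption is the following.

**(A$_k$)** The patterns are independent with law $D$. Conditionally on all the patterns, each $\eta(i)$ has mean $\beta$, and any $k$ or fewer of the $\eta(i)$ are independent.

We call $\mathcal C$ **$(N,k,\epsilon)$-learnable** if some procedure produces $h$ with $d(f,h)\le\epsilon$ with probability at least $2/3$, for every $f\in\mathcal C$ and every noise law obeying (A$_k$). The procedure may be randomized, and $h$ need not lie in $\mathcal C$. The procedure knows $p$ and, unless we say otherwise, $D$.

A *statistical query* is a function $\chi(x,y)$ with values in $[-1,1]$. An answer of tolerance $\tau$ is any number within $\tau$ of $E\chi(x,f(x))$. We can write

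$$\chi(x,y)=\chi_0(x)+y\varphi(x),\qquad |\chi_0|+|\varphi|\le1.\tag{2.2}$$

When $D$ is known, a query therefore amounts to asking for $\langle\varphi,f\rangle$, where $\varphi:X\to[-1,1]$. Such a function $\varphi$ will be called a *test*. We call $\mathcal C$ **$(q,\tau,\epsilon)$-query learnable** if a deterministic algorithm knowing $D$ always attains error at most $\epsilon$ with at most $q$ adaptive queries of tolerance $\tau$. Throughout, $q\ge1$ and $0<\tau\le1$.

A *teacher* is a function $m:X\to[-1,1]$. Its samples are independent pairs $(x,z)$ with $x\sim D$ and $E[z\mid x]=m(x)$. Fully independent errors correspond to the teacher $\beta f$.

Suppose each $f\in\mathcal C$ is assigned a set $S_f$ of tests. We say that $m$ *passes for $f$* if

$$|\langle\varphi,m-\beta f\rangle|\le\tau\quad\text{for all }\varphi\in S_f.\tag{2.3}$$

We call $\mathcal C$ **$(q,\tau,\epsilon)$-certifiable** if there is an assignment with $|S_f|\le q$ such that $d(f,g)\le\epsilon$ whenever one teacher passes for both $f$ and $g$.

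Finally, $H(\delta)$ is the logarithm of the least number of members of $\mathcal C$ whose $\delta$-balls cover $\mathcal C$.

## III. Algorithms

The algorithms use the averages

$$A(\varphi)=\frac1N\sum_{i=1}^Nz(i)\varphi(x(i)).$$

Let $k$ be even. Under (A$_k$), the $k$th central moment of $A(\varphi)$ is the same as for independent samples. By Hoeffding's inequality it is at most $2(k/N)^{k/2}$. Hence, for $q$ tests fixed in advance,

$$E\max_\varphi|A(\varphi)-\beta\langle\varphi,f\rangle|^2\le\frac{2kq^{2/k}}N.\tag{3.1}$$

This bound does not apply to a test chosen by looking at the labels. Dividing the sample does not help, since the errors in the two parts need not be independent. The following algorithms avoid this difficulty in different ways.

**Algorithm 1.** Given certificates $S_g$, take a smallest $(\tau/8)$-cover $\mathcal C_0\subseteq\mathcal C$. Output any $g\in\mathcal C_0$ satisfying

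$$|A(\varphi)-\beta\langle\varphi,g\rangle|\le\tau/2\quad\text{for all }\varphi\in S_g.\tag{3.2}$$

**Algorithm 2.** Suppose a $(q,\tau,\epsilon)$ query algorithm is given. For a function $\psi:X\to[-1,1]$, run it for at most $q$ queries with the answers $\langle\varphi,\psi\rangle$. Let $h_\psi$ be its output, chosen arbitrarily if there is none. Let $S(\psi)$ consist of the tests it asks and their negatives. Put

$$T=\lfloor4/\tau^2\rfloor+1,\qquad \lambda=(4/\tau)\log(12T(2q+1)).$$

Start from $\psi=0$ and repeat the following step at most $T$ times. Give each $\varphi\in S(\psi)$ the score $A(\varphi)/\beta-\langle\varphi,\psi\rangle$, and give the option "stop" the score $3\tau/4$. Draw an option with probability proportional to $\exp(\lambda\cdot\text{score})$. If it is "stop", output $h_\psi$. If it is $\varphi$, set

$$\psi\leftarrow\operatorname{clip}(\psi+\tau\varphi/2),\tag{3.3}$$

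where clip denotes truncation to $[-1,1]$.

The iteration (3.3) comes from Feldman [9] and the selection rule from McSherry and Talwar [15]. The use of randomization to stabilize adaptive queries follows [16, 17].

We can now state the results. The first holds at every error rate. The implied constants in Propositions 1 and 2 are absolute.

**Proposition 1.**

(a) If $\mathcal C$ is $(N,k,\epsilon)$-learnable, then $H(2\epsilon)\le N+1$, and $\mathcal C$ is $(B^k,1/(2B),2\epsilon)$-certifiable with $B=\lceil10^4kN/p^4\rceil$.

(b) If $\mathcal C$ is $(q,\tau,\epsilon)$-certifiable, $\tau\le\epsilon$ and $k$ is even, then it is $(N,k,2\epsilon)$-learnable with

$$N=O\!\left(\frac{kq^{2/k}+H(\tau/8)}{\tau^2}\right).$$

The second is our main result.

**Proposition 2.**

(a) Let $p\ge1/4$. If $\mathcal C$ is $(N,k,\epsilon)$-learnable, then it is $(\tau^{-k-2},\tau,5\epsilon)$-query learnable for some $\tau$ with $1/\tau=O(kN+1/\epsilon)$.

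(b) Let $p$ be arbitrary and $k$ even. If $\mathcal C$ is $(q,\tau,\epsilon)$-query learnable, then it is $(N,k,\epsilon)$-learnable with

$$N=O\!\left(\frac{kq^{2/k}\log^2(2q/\tau)}{\beta^2\tau^4}\right).$$

(c) Let $p$ be arbitrary. Under (A$_2$), any algorithm making $q$ queries of tolerance $\tau$, randomized or not, can be simulated with $O(q\log(2q)/(\beta^2\tau^2))$ samples. Its probability of success falls by at most $1/10$. Each answer costs one sample average and one Gaussian random number, and the simulation does not need $D$.

For a sequence of problems $(\mathcal C_n,D_n)$, let "polynomial" mean bounded by a polynomial in $n/\epsilon$ for all $\epsilon$.

**Corollary.** Fix $p$, and let $k=k(n)\ge2$ be at most polynomial in $n$.

(i) Polynomially many samples suffice under (A$_k$) if and only if $H(\epsilon)$ is polynomial and $\mathcal C_n$ is $(q,\tau,\epsilon)$-certifiable with

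$$q=(n/\epsilon)^{O(k)},\qquad 1/\tau=(n/\epsilon)^{O(1)}.\tag{3.4}$$

In particular, all fixed orders $k\ge2$ give the same learnable families.

(ii) If $p\ge1/4$, polynomially many samples suffice under (A$_k$) if and only if $\mathcal C_n$ is query learnable with the parameters (3.4).

(iii) Both equivalences remain true for a procedure which must work for every $D$ without knowing it, provided the stated conditions are required for every $D$ with uniform bounds.

The number $1/4$ cannot be lowered. Below it, every increase of the error rate makes some family unlearnable.

**Proposition 3.** Let $0<p<p'\le1/4$. There are problems $(\mathcal C_n,D_n)$ and a constant $c>0$ with the following properties. At rate $p$, under (A$_2$), the true classifier can be identified from $O(n)$ samples. At rate $p'$, under (A$_k$), any error $\epsilon\le p$ requires at least $c\,2^{(n-1)/k}/k$ samples.

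By Proposition 2(b), these families are not query learnable with polynomial parameters. Hence part (ii) of the Corollary fails for every $p<1/4$.

We return finally to the linear separating functions of [1]. Let $\Phi(x)$ be a feature vector of length at most one. An indicator $f$ has *margin* $\gamma$ if $f(x)\theta^T\Phi(x)\ge\gamma$ almost surely for some unit vector $\theta$.

**Algorithm 3.** Minimize over $|\alpha|\le1$ the convex function

$$\frac1N\sum_{i=1}^N\Big[\max\{|\alpha^T\Phi(x(i))|,\gamma\}-\beta^{-1}z(i)\,\alpha^T\Phi(x(i))\Big],\tag{3.5}$$

and output $\operatorname{sgn}(\alpha^T\Phi(x))$.

**Proposition 4.** Fix any $p\in(0,1/2)$. There are $c,\epsilon_0>0$, depending only on $p$, such that the following hold for $\epsilon\le\epsilon_0$.

(a) Let $\gamma\le1/4$. Under (A$_2$), Algorithm 3 learns the indicators of margin $\gamma$ from $\lceil(18/(\beta\gamma\epsilon))^2\rceil$ samples, in any dimension and without knowing $D$. For a certain known $D$ in dimension $O(1/(\gamma^2\epsilon))$, every procedure needs at least $c/(\gamma^2\epsilon^2)$ samples.

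(b) Let $D$ be the standard Gaussian law on $\mathbb R^n$ and $\mathcal C$ the family of indicators $\operatorname{sgn}(w^Tx-t)$. Put $L=\log(n/\epsilon)$. Under (A$_k$) with $2\le k\le n/(32L^3)$, every procedure needs at least $c\sqrt n/((kL)^{3/2}\epsilon^2)$ samples.

With fully independent errors, about $1/(\gamma^2\epsilon)$ and $n/\epsilon$ samples suffice for these two problems. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [13, 14] proved lower bounds of roughly $1/(\gamma^{1/2}\epsilon^2)$ and $\sqrt n/\epsilon^2$ for efficient query algorithms. Proposition 4 shows that under limited independence the factor $1/\epsilon^2$ binds all procedures.

## IV. Proof of the Propositions

### 1. Three lemmas

Let $\nu_0$ be the law of $N$ independent signs of mean $\beta$. The functions

$$\chi_I(\eta)=\prod_{i\in I}\frac{\eta(i)-\beta}{\sqrt{1-\beta^2}}$$

are orthonormal under $\nu_0$. A law is $k$-wise independent with means $\beta$ exactly when it gives mean zero to every $\chi_I$ with $1\le|I|\le k$.

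The first lemma adapts results of Alon, Goldreich and Mansour [18] and O'Donnell and Zhao [19] to biased signs, treating each degree separately.

**Lemma 1.** Let $\nu$ be a law on $\{\pm1\}^N$ and put $W_j=\sum_{|I|=j}(E_\nu\chi_I)^2$. There is a $k$-wise independent law with means $\beta$ whose total variation distance from $\nu$ is at most

$$\frac3p\sum_{j=1}^k(2k/p)^{j/2}\sqrt{W_j}.\tag{4.1}$$

*Proof.* Let $\nu'$ range over the $k$-wise independent laws with means $\beta$. By the minimax theorem, the least distance equals $E_\nu U-\max_{\nu'}E_{\nu'}U$ for some function $0\le U\le1$. Linear programming duality gives a polynomial $P\ge U$ of degree at most $k$ with $E_{\nu_0}P=\max_{\nu'}E_{\nu'}U\le1$.

Let $P_j$ be the part of $P$ of degree $j$ in the basis $\chi_I$, and take norms under $\nu_0$. The distance is at most

$$E_\nu P-E_{\nu_0}P\le\sum_{j=1}^k\|P_j\|_2\sqrt{W_j}.$$

The hypercontractive inequality [20, Theorem 10.21] implies that

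$$\|F\|_r\le((r-1)/p)^{j/2}\|F\|_2$$

for $r>2$ and every $F$ of degree at most $j$. Since $P\ge0$, we have $\|P\|_1\le1$. The case $r=4$, together with $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, gives $\|P\|_2\le(3/p)^k$.

Now take $r=2k$ and its conjugate exponent $r'$. Then $\|P\|_{r'}\le\|P\|_1^{1-1/k}\|P\|_2^{1/k}\le3/p$. Hence

$$\|P_j\|_2^2=E_{\nu_0}[PP_j]\le\|P\|_{r'}\|P_j\|_r\le(3/p)(2k/p)^{j/2}\|P_j\|_2 .$$

This proves (4.1). ∎

The next lemma says that a random choice among nearly orthogonal teachers is almost an admissible noise. Its second moment computation is of the kind used in [12].

**Lemma 2.** Suppose a procedure $(N,k,\epsilon)$-learns $\mathcal C$. Let $B\ge10^4kN/p^4$ be an integer, $M=B^k$ and $f\in\mathcal C$. Let

$$m_b=\beta f+s\,v_b,\qquad b=1,\dots,M,$$

be teachers, where the functions $s,v_b$ satisfy $|s|\le1$, $|v_b|\le2$ and $|\langle v_b,v_c\rangle|\le1/B$ for $b\ne c$. Choose $b$ uniformly and give the procedure $N$ samples from $m_b$. Then $P(d(f,h)\le\epsilon)\ge0.56$.

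*Proof.* Let $\nu$ be the conditional law, given the patterns, of the variables $\eta(i)=z(i)f(x(i))$. For $|I|=j$,

$$E_\nu\chi_I=(1-\beta^2)^{-j/2}\prod_{i\in I}(fs)(x(i))\cdot\frac1M\sum_b\prod_{i\in I}v_b(x(i)).$$

Square this, use $|fs|\le1$ and $1-\beta^2\ge2p$, and average over the independent patterns. For $1\le j\le k$ we obtain

$$EW_j\le\Big(\frac N{2p}\Big)^j\frac1{M^2}\sum_{b,c}\langle v_b,v_c\rangle^j\le\Big(\frac N{2p}\Big)^j\frac{1+4^j}{B^j}.$$

Since $kN/(p^2B)\le(p/100)^2$, the expectation of (4.1) is at most

$$\frac3p\sum_{j\ge1}(1+2^j)(p/100)^j<0.1.$$

The sample is therefore within total variation distance $0.1$ of one obeying (A$_k$) with true classifier $f$. The probability of success is at least $2/3-0.1>0.56$. ∎

We next need a single teacher which serves two classifiers at once. For indicators $f,g$ and a function $\psi:X\to[-1,1]$, define

$$m_{f,g}=\frac{\beta}{1+\psi^2}\,\big[f+g-\psi(1-fg)\big].\tag{4.2}$$

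Half the bracket equals $f$ where $f=g$, and $-\psi$ elsewhere. It is the mean of a majority vote among $f$, $g$ and a random sign of mean $-\psi$. Direct expansion gives

$$m_{f,g}=m_{g,f},\qquad |m_{f,g}|\le\frac{2\beta}{1+\psi^2},\tag{4.3}$$

$$m_{f,g}=\beta f+s_f\,(g-\psi),\qquad s_f=\frac{\beta(1+\psi f)}{1+\psi^2}.\tag{4.4}$$

Thus $m_{f,g}$ is a teacher, and $|s_f|\le1$, provided that

$$1+\psi(x)^2\ge2\beta\quad\text{for all }x.\tag{4.5}$$

Writing $\psi=2\mu-1$, this condition reads $\mu(1-\mu)\le p$. It holds for every $\psi$ exactly when $p\ge1/4$, which is the source of the threshold.

**Lemma 3.** Let $\psi$ satisfy (4.5), let $B$ be a positive integer and put $M=B^k$. Suppose $f_1,\dots,f_M\in\mathcal C$ satisfy

$$d(f_a,f_b)>2\epsilon,\qquad|\langle f_a-\psi,f_b-\psi\rangle|\le1/B\qquad(a\ne b).\tag{4.6}$$

Then $\mathcal C$ is not $(N,k,\epsilon)$-learnable for $1\le N\le10^{-4}p^4B/k$.

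*Proof.* Suppose it is. Choose $a,b$ independently and uniformly, and supply samples from $m_{f_a,f_b}$. For each fixed $a$, (4.4) and Lemma 2 show that the output is within $\epsilon$ of $f_a$ with probability at least $0.56$. By the symmetry in (4.3), the same is true of $f_b$. Both events can occur only if $a=b$. Thus $1.12\le1+1/M$, which is impossible since $B\ge10^4$. ∎

### 2. Proof of Proposition 1

(a) Call a teacher *bad for $f$* if, on its samples, the procedure comes within $\epsilon$ of $f$ with probability less than $0.56$. Consider sequences $m_1,m_2,\dots$ of teachers, all bad for $f$, such that

$$|\langle m_b-\beta f,m_c-\beta f\rangle|\le1/B\qquad(b\ne c).$$

By Lemma 2 with $s=1$, each such sequence has fewer than $B^k$ terms. Choose a longest one and let $S_f$ consist of the tests $(m_b-\beta f)/2$.

A teacher which passes for $f$ with tolerance $1/(2B)$ is not bad for $f$, since otherwise it would extend the sequence. Suppose it passes for both $f$ and $g$. Then with probability at least $0.12$ the output is within $\epsilon$ of both, so $d(f,g)\le2\epsilon$.

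The bound on $H$ is the counting argument of Benedek and Itai [21]. Consider members of $\mathcal C$ at mutual distances greater than $2\epsilon$. For fixed patterns and fixed internal randomness there are at most $2^N$ outputs, each within $\epsilon$ of at most one of these members. Their success probabilities therefore sum to at most $2^N$, so there are at most $\frac32 2^N$ members. A maximal such set is a $2\epsilon$-cover.

(b) Choose $f'\in\mathcal C_0$ with $d(f,f')\le\tau/8$. Then $|\langle\varphi,f-f'\rangle|\le\tau/4$ for every test. By (3.1), $f'$ satisfies (3.2) with probability at least $5/6$ for the stated $N$.

Let $K$ be the convex hull of zero and all the tests $\pm\varphi$ with $\varphi\in S_g$, $g\in\mathcal C_0$. Symmetrization, contraction and the Rademacher bound for finite sets [22, Chapter 26] give

$$E\sup_{\varphi\in K}\Big[\frac1N\sum_i|\varphi(x(i))|-E_D|\varphi|\Big]\le2\sqrt{\frac{2(\log(2q)+H(\tau/8))}N}.$$

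This statement involves only the patterns. Since $\log(2q)\le kq^{2/k}$, the supremum is at most $\tau/2$ with probability at least $5/6$. On that event, the minimax theorem gives

$$\min_m\max_{\varphi\in K}\big[A(\varphi)-\langle\varphi,m\rangle\big]=\max_{\varphi\in K}\big[A(\varphi)-E_D|\varphi|\big]\le\tau/2,$$

where $m$ ranges over teachers. So one teacher reproduces all the relevant sample averages within $\tau/2$. That teacher passes for every $g$ satisfying (3.2).

When both events occur, Algorithm 1 therefore outputs a $g$ with $d(g,f')\le\epsilon$. It follows that $d(g,f)\le2\epsilon$. ∎

### 3. Proof of Proposition 2

(a) Put

$$B=\lceil\max(10^4kN/p^4,\,1/\epsilon)\rceil,\qquad\tau=1/(6B).$$

We combine Lemma 3 with the greedy method of [8, 9]. For $\psi:X\to[-1,1]$, consider sequences $f_1,f_2,\dots$ in $\mathcal C$ with

$$d(f_a,\operatorname{sgn}\psi)>5\epsilon,\qquad|\langle f_a-\psi,f_b-\psi\rangle|\le1/B\quad(a\ne b).\tag{4.7}$$

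Since $\|f_a-\psi\|^2\ge d(f_a,\operatorname{sgn}\psi)$, two different terms satisfy

$$4d(f_a,f_b)=\|f_a-f_b\|^2>10\epsilon-2/B\ge8\epsilon.$$

Condition (4.5) holds because $p\ge1/4$. By Lemma 3, every such sequence has fewer than $B^k$ terms.

The query algorithm starts from $\psi=0$. In each round it takes a longest sequence satisfying (4.7) and asks the tests $\varphi_a=(f_a-\psi)/2$.

Suppose every answer is within $2\tau$ of $\langle\varphi_a,\psi\rangle$. Then $|\langle f_a-\psi,f-\psi\rangle|\le6\tau=1/B$ for all $a$. Since $f$ cannot extend the sequence, $d(f,\operatorname{sgn}\psi)\le5\epsilon$, and the algorithm outputs $\operatorname{sgn}\psi$.

Otherwise the answers identify a test $\varphi=\pm\varphi_a$ with $\langle\varphi,f-\psi\rangle>\tau$. The algorithm replaces $\psi$ by $\operatorname{clip}(\psi+\tau\varphi)$. Clipping does not increase the distance to $f$, so $\|f-\psi\|^2$ falls by more than $\tau^2$.

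Initially $\|f-\psi\|^2=1$. Hence there are at most $\tau^{-2}$ rounds and at most $B^k\tau^{-2}\le\tau^{-k-2}$ queries.

(b) Define the *ideal run* of Algorithm 2 by replacing $A(\varphi)/\beta$ with $\langle\varphi,f\rangle$. It does not involve the sample. Except with probability

$$T(2q+1)e^{-\lambda\tau/4}=1/12,$$

every option it draws has a score within $\tau/4$ of the largest. We argue on this event.

A chosen test has $\langle\varphi,f-\psi\rangle\ge\tau/2$, so (3.3) reduces $\|f-\psi\|^2$ by at least $\tau^2/4$. The run therefore stops within $T$ steps. When it stops, all scores are at most $\tau$. The answers $\langle\varphi,\psi\rangle$ were then valid for $f$, and $d(f,h_\psi)\le\epsilon$.

Now fix the sample, and put

$$\Delta(\psi)=\max_{\varphi\in S(\psi)}|A(\varphi)/\beta-\langle\varphi,f\rangle|.$$

At a common state $\psi$, let $V$ be $\lambda$ times the actual score of an option minus $\lambda$ times its ideal score. The relative entropy of the ideal choice with respect to the actual choice is $\log Ee^V-EV$, with expectations over the ideal choice. By Hoeffding's lemma this is at most $\lambda^2\Delta(\psi)^2/2$.

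The chain rule bounds the relative entropy of the whole runs by the expected sum of these quantities *along the ideal run*. The states of that run are independent of the sample, so (3.1) applies to them. Averaged over the sample, the relative entropy is at most

$$\frac{T\lambda^2kq^{2/k}}{\beta^2N}.$$

For the stated $N$ this is at most $1/8$. By Pinsker's inequality and concavity, the two failure probabilities differ by at most $1/4$. The actual run fails with probability at most $1/3$.

(c) Answer the query (2.2) by the sample average of $\chi_0(x)+z\varphi(x)/\beta$, plus an independent centered Gaussian variable of variance $\sigma^2=\tau^2/(2\log(40q))$. For a fixed query, the average is unbiased and has variance at most $1/(\beta^2N)$.

In the ideal run, replace the average by its expectation. All its answers are valid except with probability $1/20$. As in (b), the mean relative entropy of the two runs is at most $q/(2\beta^2N\sigma^2)$. For the stated $N$, their mean total variation distance is at most $1/20$. ∎

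### 4. Proof of the Corollary

Parts (i) and (ii) follow from Propositions 1 and 2, using $k-1$ in the upper bounds when $k$ is odd. Necessity in (iii) follows by applying them to each $D$.

For sufficiency in (iii), either set of conditions implies, by (i) and (ii), that the conditions of (i) hold for every $D$. The uniform law on a shattered set of size $V$ has $H(1/4)\ge V/8$, by Hoeffding's inequality. Hence the Vapnik–Chervonenkis dimension of $\mathcal C_n$ is polynomial.

Given the patterns, take certificates for their empirical law $\hat D$. The observed labels, averaged over repeated patterns, define a teacher for $\hat D$. Output any $g$ for which this teacher passes.

Conditionally on the patterns, (3.1) holds with $\hat D$ in place of $D$, by the same proof. Thus, for a polynomial $N$, the teacher passes for $f$ with probability at least $5/6$. In that case $f$ and $g$ differ on at most a fraction $\epsilon$ of the patterns. Uniform convergence over $\mathcal C_n$ [22, Chapter 6] then gives $d(f,g)\le2\epsilon$, except with a further probability $1/6$. ∎

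### 5. Proof of Proposition 3

Choose a dyadic rational $\mu$ with $p<\mu(1-\mu)\le p'$. Take a finite field $F$ of characteristic two with a subset $G$ of density $\mu$. Let $D_n$ be uniform on $F^n$. For each $a\in F^n$ with first coordinate 1, put $f_a(x)=1$ if and only if $a^Tx\in G$.

There are at least $2^{n-1}$ such indicators. They are pairwise independent, because distinct vectors $a$ are linearly independent. Their mutual distances equal $2\mu(1-\mu)>2p$. Lemma 3 at rate $p'$, with $\psi=2\mu-1$ and $B=\lfloor2^{(n-1)/k}\rfloor$, gives the lower bound.

At rate $p$, put $\delta=p+\mu(1-\mu)$, so that $2p<\delta<2\mu(1-\mu)$. Let $N$ be a sufficiently large multiple of $n$. By Hoeffding's inequality and a union bound, with probability at least $5/6$ every other indicator differs from the true one on more than $\delta N$ patterns. By Chebyshev's inequality, with probability at least $5/6$ fewer than $\delta N/2$ labels are wrong. When both events occur, the true indicator is the unique best fit. ∎

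### 6. Proof of Proposition 4

*Upper bound in (a).* The argument is close to that of [13]. Put $\Lambda(t)=\max(|t|,\gamma)-t$. This function is nonnegative and 2-Lipschitz. It vanishes for $t\ge\gamma$ and is at least $\gamma$ for $t\le0$. The criterion (3.5) equals

$$\frac1N\sum_i\Lambda\big(f(x(i))\alpha^T\Phi(x(i))\big)-\alpha^Tv,\qquad v=\frac1N\sum_i\Big(\frac{\eta(i)}\beta-1\Big)f(x(i))\Phi(x(i)).$$

Under (A$_2$), $E|v|^2\le1/(\beta^2N)$. Comparison with $\theta$ shows that, at the minimizer, the sample average of $\Lambda$ is at most $2|v|$.

By symmetrization and contraction, the largest excess of the expectation of $\Lambda$ over its sample average, for $|\alpha|\le1$, has mean at most $4/\sqrt N$. The expected classification error is therefore at most $6/(\beta\gamma\sqrt N)$. Markov's inequality gives the assertion.

*Lower bound in (a).* Here we cancel the correlations exactly instead of using Lemma 1. Put

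$$\ell=\lfloor1/(5\gamma^2)\rfloor-1,\qquad\mu=5\epsilon,\qquad M=\lfloor\ell/(2\mu)\rfloor.$$

Draw $\tilde x\in\{0,1\}^M$ with independent coordinates of mean $\mu$. Let $x=\tilde x$ if it has at most $\ell$ ones, and $x=0$ otherwise. Set

$$f_a(x)=2x_a-1,\qquad\Phi(x)=\frac{(x,1)}{\sqrt{\ell+1}},\qquad\theta_a=\frac{(2e_a,-1)}{\sqrt5},$$

where $e_a$ is the $a$th coordinate vector. Each $f_a$ has margin $\gamma$.

By Markov's inequality, the coordinates of $\tilde x$ other than $a,b$ contain fewer than $\ell$ ones with probability at least $1/2$. Hence $d(f_a,f_b)\ge\mu(1-\mu)>2\epsilon$ for $a\ne b$.

Let $\psi=M^{-1}\sum_af_a$. For small $\epsilon_0$ we have $(1+\psi)/2\le\ell/M\le p/2$. Then (4.5) holds, and (4.3) gives

$$|m_{f_a,f_b}|\le\frac{1-2p}{1-p}\le1-p.\tag{4.8}$$

Given the patterns, define the $N\times N$ matrix

$$\Sigma_{ij}=\frac1M\sum_b(f_b-\psi)(x(i))\,(f_b-\psi)(x(j)).$$

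Let $Y$ be the $N\times M$ matrix with entries $\tilde x_b(i)-\mu$. The matrix with entries $(f_b-\psi)(x(i))$ is obtained from $2Y$ by centering each row and then replacing some rows by zero. Thus, in operator norm, $\|\Sigma\|\le4\|Y\|^2/M$.

Latała's theorem [23] states that a matrix with independent centered entries satisfies

$$E\|Y\|\le C\Big[\max_i\Big(\sum_bEY_{ib}^2\Big)^{1/2}+\max_b\Big(\sum_iEY_{ib}^2\Big)^{1/2}+\Big(\sum_{i,b}EY_{ib}^4\Big)^{1/4}\Big].$$

For $N\le c_1M/\mu$, the right side is at most $C\sqrt M(\sqrt\mu+\sqrt{c_1}+c_1^{1/4})$. Choose $c_1$ and $\epsilon_0$ so small that, with probability at least $0.9$,

$$\|\Sigma\|\le p^2/12.\tag{4.9}$$

If (4.9) fails, we use independent errors. Suppose it holds, and put $\Sigma^a_{ij}=s_{f_a}(x(i))\,\Sigma_{ij}\,s_{f_a}(x(j))$. Let $R^{ab}$ be the matrix

$$p^{-2}\Big(\frac1M\sum_c\Sigma^c-\Sigma^a-\Sigma^b\Big)$$

with its diagonal replaced by zero. Removing the diagonal at most doubles the norm, so $\|R^{ab}\|\le1/2$.

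We realize these correlations by the sine transformation used by Krivine [24]. The operator norm is submultiplicative under entrywise products. Hence the matrix with entries $\sin(\pi R^{ab}_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. Adding the identity gives a correlation matrix. The signs $\xi_i$ of a centered Gaussian vector with these correlations satisfy, by the arcsine formula,

$$E\xi_i=0,\qquad E\xi_i\xi_j=R^{ab}_{ij}\quad(i\ne j).$$

When the true classifier is $f_a$, choose $b$ uniformly and then draw $\xi$. Given these, draw independent labels with means $m_{f_a,f_b}(x(i))+p\xi_i$, which is possible by (4.8). Conditionally on the patterns, (4.4) gives $Ez(i)=\beta f_a(x(i))$, and for $i\ne j$,

$$\operatorname{Cov}(z(i),z(j))=\Sigma^a_{ij}+\frac{p^2}M\sum_bR^{ab}_{ij}=0.$$

Two uncorrelated signs are independent, so (A$_2$) holds exactly.

On the event (4.9), the law of the labels is symmetric in $a$ and $b$. No output is within $\epsilon$ of two different $f_a$. For uniform $a$, the probability of success is therefore at most

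$$0.1+\frac12+\frac1{2M}<\frac23.$$

Since $M/\mu$ has order $1/(\gamma^2\epsilon^2)$, this proves (a).

*Proof of (b).* Put $\mu=3\epsilon$, and let $t$ be exceeded by a standard normal variable with probability $\mu$. For small $\epsilon_0$ we have $4\le t^2\le2L$ and $e^{-t^2}\le Ct^2\mu^2$.

Put $\rho=\sqrt{8kL/n}$. The assumption on $k$ gives $\rho L\le1/2$, and hence $\rho t^2\le1$. Two random unit vectors have inner product larger than $\rho$ in modulus with probability at most $2e^{-n\rho^2/2}$. By a union bound, there are $\lfloor(n/\epsilon)^{2k}\rfloor$ unit vectors $w_a$ with $|w_a^Tw_b|\le\rho$ for $a\ne b$.

Let $f_a=\operatorname{sgn}(w_a^Tx-t)$ and $\psi=2\mu-1$. Condition (4.5) holds once $\mu\le p$.

For two standard normal variables of correlation $r$, the probability that both exceed $t$ has derivative in $r$ equal to

$$\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$

This is at most $Ce^{-t^2}$ for $|r|\le\rho$. Consequently, for an absolute constant $C_1\ge1$,

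$$|\langle f_a-\psi,f_b-\psi\rangle|\le C_1\rho L\epsilon^2,\qquad d(f_a,f_b)\ge6\epsilon-O(\epsilon^2)>2\epsilon.$$

Apply Lemma 3 with $B=\lfloor1/(C_1\rho L\epsilon^2)\rfloor$. This lies between 1 and $(n/\epsilon)^2$, so enough vectors are available. The resulting bound $10^{-4}p^4B/k$ has the stated order. ∎

## V. Discussion

At error rates of $1/4$ or more, statistical queries are characterized by noise tolerance alone, with no restriction on the learner. For example, decision trees of size $n$ include $n^{\Omega(\log n)}$ orthogonal parity functions under the uniform distribution [6]. By Lemma 3, learning them to a fixed error below $1/4$ requires $n^{\Omega(\log n)}$ samples for every fixed $k$. Fully independent errors permit a polynomial number. Below the rate $1/4$ the certificates of Proposition 1 still decide learnability, but they need not yield a query algorithm.

The noise in Lemma 2 has a simple interpretation. Apart from a small correction, one teacher is drawn from a population and labels the entire training set. The population has almost no systematic bias, although each teacher does. The lower bounds use this dependence of the joint error law on the patterns. They make no assertion about noise sequences that are independent of the patterns as a whole.

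Two questions remain. Proposition 2(a) controls the number and tolerance of the queries, but not the time needed to find them, and we have not proved a converse that preserves running time. Also, the polynomial exponents in Propositions 1 and 2 are not matched. An exact order has been obtained here only for the margin problem with pairwise independent errors.
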